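\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\title{One Inequality for Both Players: A Short Proof that Distributionally Robust Soft Policy Iteration Converges}
\author{Claude}
\date{Autonomous unpublished manuscript}

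\begin{document}
\maketitle

\begin{abstract}
Distributionally Robust Soft Actor-Critic (DR-SAC) is built on a convergence theorem: soft policy iteration against the worst transition model in a Kullback--Leibler (KL) ball converges to the optimal policy. The known arguments have two layers. Robust dynamic programming identifies the worst-case return with a fixed point, and a separate analysis handles policy iteration. We obtain both layers from a single triangle inequality, applied first to the adversary and then to the agent. The proof starts from the definition of the return and uses no fixed-point theorem, value iteration, convex duality or measurable selection theorem. It covers finite action sets and arbitrary measurable state spaces. It also shows that the optimal policy exists, is unique, and is approached uniformly at a geometric rate.
\end{abstract}

\section{Introduction}

Soft policy iteration alternates between evaluating a policy and replacing it by the softmax of its $Q$-function. It is the idealized form of Soft Actor-Critic (SAC; \citealp{haarnoja}). \citet{cui} adapt the scheme to uncertain dynamics by letting an adversary choose each transition distribution from a KL ball. Their main theorem (Theorem~3.6 there) states that, for a finite action set, the resulting policies converge to the robust optimal policy from any starting point.

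The original proof has several stages. It dualizes the worst-case expectation and proves contraction through three cases for the dual optimizers. It then cites robust dynamic programming to identify the fixed point, iterates the Bellman operator to get policy improvement, and passes to a monotone limit.

A shorter proof can be assembled from the literature. Apply the Banach fixed-point theorem to the robust evaluation and optimality operators, identify both fixed points with returns \citep{iyengar,mai}, prove policy improvement, and squeeze policy iteration between value iteration and the optimum \citep{puterman,bertsekas}. This is the simplest earlier route we know, and it is our baseline.

We show that these steps all follow from one inequality. Write $d(f,g)=\sup(f-g)$, with no absolute value. If a strategy $j$ is greedy for a function $f$, then its value $Q_j$ and the value $Q_i$ of any other strategy satisfy
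\[
d(Q_i,Q_j)\le\gamma\,d(Q_i,f)+\gamma\,d(f,Q_j).
\]
This is the triangle inequality with the discount factor $\gamma$ in front. Our contributions are as follows.

\begin{itemize}
\item \textbf{One Inequality, Three Substitutions.} Policy improvement, geometric convergence and optimality of the limit each follow by substituting into the inequality. No optimal policy or optimal fixed point has to be constructed in advance.
\item \textbf{One Argument, Two Players.} With the order reversed, the same statement applies to the adversary and yields the robust Bellman equation. That equation needs neither a citation nor an argument of its own.
\item \textbf{The Full Theorem on Continuous State Spaces.} Exponential tilting gives the adversary a measurable greedy move, with no continuity or compactness assumption. Apart from basic integration theory, we quote only Pinsker's inequality.
\end{itemize}

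\subsection{Related Works}

\paragraph{Policy Iteration.}
The method is due to \citet{howard}. With finitely many policies, its termination is a classical way to prove that an optimal one exists. The abstract treatment through monotone contractions goes back to \citet{blackwell} and \citet{denardo}. Geometric convergence is in \citet[Section~6.4]{puterman} and \citet[Section~2.4]{bertsekas}, and \citet{nanda} give a recent use of the same argument. We borrow the language of indexed operator families and order reversal from \citet{sargent} and \citet{stachurski}. The one-sided quantity $\sup(f-g)$ is a standard tool for monotone maps \citep{gaubert}.

\paragraph{Soft and Robust Dynamic Programming.}
\citet{geist} and \citet{cen} give convergence rates for regularized policy iteration without an adversary. Robust dynamic programming originates with \citet{iyengar} and \citet{nilim}, and \citet{mankowitz} combine it with entropy regularization. Closest to our setting, \citet[Theorem~3.1]{mai} establish the robust soft Bellman equations and the softmax form of the optimal policy on finite state spaces. Viewing robust evaluation as the adversary's own decision problem is also well established \citep{grandclement,li}. On continuous state spaces, \citet{neufeld} obtain worst-case kernels from Berge's maximum theorem.

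\paragraph{Worst Cases in a KL Ball.}
Exponential tilts are the familiar solutions of KL-constrained problems \citep{hu}. We take limits of tilts by combining a divergence identity with Pinsker's inequality, an idea taken from the existence proof for I-projections of \citet{csiszar}.

What we claim is the shorter derivation. The conclusions of Proposition~\ref{prop:greedy}, including the rate $\gamma^k$, are classical. The add-and-subtract step behind our inequality is likewise familiar from error bounds for greedy policies \citep[Section~2.2]{bertsekas}. We have not seen its signed form used to replace the fixed-point theory for both players.

\section{Formulation}

\subsection{Notation and Soft Value Functions}

Let $\cS$ be a measurable state space, $\cA$ a finite action set, $\gamma\in[0,1)$ the discount factor and $\alpha>0$ the temperature. Rewards matter only through their mean $r:\cS\times\cA\to[0,R_{\max}]$. Let $\Pi$ be the set of stationary stochastic policies, and let $\cH(\pi(s))\in[0,\log|\cA|]$ be the entropy of $\pi(\cdot\mid s)$. Rewards, policies and transition kernels are always measurable, so that returns are defined. We write $\cB$ for the bounded measurable functions on $\cS\times\cA$. Inequalities and suprema of functions are pointwise.

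A policy $\pi$ and a kernel $p=\{p_{s,a}\}$ have soft values
\begin{align*}
V_p^\pi(s)&=\E_{p,\pi}\Big[\sum_{t\ge1}\gamma^{t-1}\big(r(s_t,a_t)+\alpha\cH(\pi(s_t))\big)\Bigm|s_1=s\Big],\\
Q_p^\pi(s,a)&=r(s,a)+\gamma\,\E_{p_{s,a}}[V_p^\pi].
\end{align*}
Both are measurable and lie in $[0,V_{\max}]$, where $V_{\max}=(R_{\max}+\alpha\log|\cA|)/(1-\gamma)$. For $f\in\cB$ put
\[
W^\pi f(s)=\sum_a\pi(a\mid s)f(s,a)+\alpha\cH(\pi(s)),\qquad
\cT_p^\pi f(s,a)=r(s,a)+\gamma\,\E_{p_{s,a}}[W^\pi f].
\]
Conditioning on the first step gives
\begin{equation}\label{eq:firststep}
V_p^\pi=W^\pi Q_p^\pi,\qquad\text{and hence}\qquad Q_p^\pi=\cT_p^\pi Q_p^\pi.
\end{equation}
The soft maximum and the softmax policy of $f$ are
\[
Lf(s)=\alpha\log\sum_a e^{f(s,a)/\alpha},\qquad
\pi_f(a\mid s)=e^{(f(s,a)-Lf(s))/\alpha}.
\]
Substituting $f=Lf+\alpha\log\pi_f$ into $W^\pi f$ gives the Gibbs identity
\begin{equation}\label{eq:gibbs}
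W^\pi f(s)=Lf(s)-\alpha\KL\big(\pi(\cdot\mid s)\,\|\,\pi_f(\cdot\mid s)\big).
\end{equation}

\subsection{Robust Markov Decision Process}

Fix a nominal kernel $p^0$ and a radius $\delta>0$. Let $\cP_{s,a}(\delta)$ be the set of probability measures $q$ on $\cS$ with $\KL(q\|p^0_{s,a})\le\delta$. Let $\cP(\delta)$ be the set of kernels with $p_{s,a}\in\cP_{s,a}(\delta)$ for every $(s,a)$. The robust soft values and their suprema are
\[
V^\pi=\inf_{p\in\cP(\delta)}V_p^\pi,\qquad
Q^\pi=\inf_{p\in\cP(\delta)}Q_p^\pi,\qquad
V^\star=\sup_{\pi\in\Pi}V^\pi,\qquad
Q^\star=\sup_{\pi\in\Pi}Q^\pi.
\]
A policy is \emph{optimal} if $V^\pi=V^\star$ at every state. We do not assume that these four functions are measurable or that the extrema are attained. The robust soft Bellman operator is
\[
\cT_\delta^\pi f(s,a)=r(s,a)+\gamma\inf_{q\in\cP_{s,a}(\delta)}\E_q[W^\pi f].
\]
Starting from $\pi_0\in\Pi$, distributionally robust soft policy iteration sets
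\begin{equation}\label{eq:update}
\pi_{k+1}=\argmin_{\pi\in\Pi}\KL\Big(\pi(\cdot\mid s)\,\Big\|\,e^{Q^{\pi_k}(s,\cdot)/\alpha}\big/Z_k(s)\Big)\quad\text{for all }s,
\end{equation}
where $Z_k(s)$ is the normalizer. Once we know that $Q^{\pi_k}\in\cB$, this says that $\pi_{k+1}$ is the softmax policy of $Q^{\pi_k}$.

\section{Analysis: Distributionally Robust Soft Policy Iteration}

We first state the inequality and its consequences for an abstract player. We then take that player to be the adversary, which settles evaluation, and finally the agent, which settles convergence.

\begin{assumption}\label{ass}
Throughout, $|\cA|<\infty$ and $\alpha>0$.
\end{assumption}

\begin{remark}
The first condition is the hypothesis of \citet[Theorem~3.6]{cui}. The second is implicit there, since \eqref{eq:update} divides by $\alpha$.
\end{remark}

\subsection{A Discounted Triangle Inequality}

For bounded functions on $\cS\times\cA$, let $d(f,g)=\sup_{s,a}\big(f(s,a)-g(s,a)\big)$. This number may be negative. It satisfies $d(f,h)\le d(f,g)+d(g,h)$, and $d(f,g)\le0$ exactly when $f\le g$. Call a map $T:\cB\to\cB$ \emph{discounted} if
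\[
d(Tf,Tg)\le\gamma\,d(f,g)\qquad\text{for all }f,g\in\cB.
\]
Each $\cT_p^\pi$ is discounted, because $\cT_p^\pi f-\cT_p^\pi g$ is $\gamma$ times an average of $f-g$.

Consider discounted maps $T_i$, $i\in I$, with given fixed points $Q_i\in\cB$. Call an index $j$ \emph{greedy} for $f\in\cB$ if $T_if\le T_jf$ for all $i$. In that case, for every $i$,
\begin{equation}\label{eq:triangle}
\begin{aligned}
d(Q_i,Q_j)&\le d(T_iQ_i,T_if)+d(T_if,T_jf)+d(T_jf,T_jQ_j)\\
&\le\gamma\,d(Q_i,f)+\gamma\,d(f,Q_j).
\end{aligned}
\end{equation}

\begin{proposition}[Greedy Iteration]\label{prop:greedy}
Let $(T_i)_{i\in I}$ be a nonempty family of discounted maps with uniformly bounded fixed points $Q_i\in\cB$, and let $\bar Q=\sup_iQ_i$.
\begin{enumerate}
\item[(a)] If $j$ is greedy for $Q_i$, then $Q_i\le Q_j$ and $\|\bar Q-Q_j\|_\infty\le\gamma\|\bar Q-Q_i\|_\infty$.
\item[(b)] Suppose every $f\in\cB$ has a greedy index. Then $\bar Q\in\cB$, and each $j$ greedy for $\bar Q$ satisfies $Q_j=\bar Q=\max_iT_i\bar Q$.
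\end{enumerate}
The same holds with the order reversed, that is, for $\inf_iQ_i$ and indices that minimize $T_if$.
\end{proposition}

The proof, in Appendix~\ref{pf:greedy}, consists of three substitutions into \eqref{eq:triangle}.

\subsection{The Adversary: Robust Soft Policy Evaluation}

Fix $\pi$ and let the index be the kernel $p$. The fixed points are supplied by \eqref{eq:firststep}, so all that Proposition~\ref{prop:greedy} still needs is a greedy kernel.

\begin{proposition}[One-Step Worst-Case Kernel]\label{prop:kernel}
For every bounded measurable $v:\cS\to\mathbb{R}$ there is a kernel $p\in\cP(\delta)$ such that $\E_{p_{s,a}}[v]\le\E_q[v]$ for all $(s,a)$ and all $q\in\cP_{s,a}(\delta)$.
\end{proposition}

For finite $\cS$ this is immediate, since each ball is compact. Appendix~\ref{pf:kernel} constructs $p$ in general. This is the only place where the KL form of the uncertainty set is used.

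\begin{proposition}[Robust Bellman Equation]\label{prop:eval}
For every $\pi\in\Pi$, the operator $\cT_\delta^\pi$ is a discounted map of $\cB$ into itself, and
\[
Q^\pi\in\cB,\qquad Q^\pi=\cT_\delta^\pi Q^\pi,\qquad V^\pi=W^\pi Q^\pi.
\]
\end{proposition}

This is the reversed form of Proposition~\ref{prop:greedy}(b); see Appendix~\ref{pf:eval}. In particular, the iteration \eqref{eq:update} is well defined.

\subsection{The Agent: Improvement and Convergence}

Now let the index be the policy $\pi$. Proposition~\ref{prop:eval} supplies the fixed points, and \eqref{eq:gibbs} shows that the softmax policy is greedy. A second use of Proposition~\ref{prop:greedy} gives the main theorem.

\begin{theorem}[Convergence of Distributionally Robust Soft Policy Iteration]\label{thm:main}
Under Assumption~\ref{ass}, the softmax policy $\pi^\star$ of $Q^\star$ is the unique optimal policy, and for every $\pi_0\in\Pi$ the sequence \eqref{eq:update} converges to $\pi^\star$ uniformly on $\cS\times\cA$. More precisely, for all $k\ge0$,
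\[
Q^{\pi_k}\le Q^{\pi_{k+1}},\qquad
\|Q^\star-Q^{\pi_k}\|_\infty\le\gamma^kV_{\max},\qquad
\|\log\pi_{k+1}-\log\pi^\star\|_\infty\le\frac{\gamma^kV_{\max}}{\alpha}.
\]
\end{theorem}

Appendix~\ref{pf:main} gives the details.

\section{Conclusions}

The adversary's and the agent's problems in DR-SAC are two instances of one elementary statement about greedy moves. Given a greedy move for each player, the discounted triangle inequality yields the robust Bellman equation, policy improvement, and geometric convergence to the unique optimal policy. As in the original theorem, evaluation and improvement are exact. We make no claim about the neural-network implementation.

\appendix

\section{Discussion}

\subsection{Comparison with Earlier Proofs}

Table~\ref{tab} compares our proof with the baseline described in the introduction. That baseline already avoids the duality and case analysis of \citet{cui}.

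\begin{table}[h]
\centering\small
\caption{How each step is obtained.}\label{tab}
\begin{tabular}{p{0.24\textwidth}p{0.42\textwidth}p{0.24\textwidth}}
\toprule
Step & Baseline & This paper\\
\midrule
Improvement & Iterate $\cT_\delta^{\pi_{k+1}}$ and take a limit & \eqref{eq:triangle} with $f=Q_i$\\[2pt]
Convergence & Compare with the optimality operator & Supremum of \eqref{eq:triangle} over $i$\\[2pt]
Optimal policy & Show that the optimality operator contracts, apply Banach's theorem, and identify the fixed point with $Q^\star$ & The same, with $f=\bar Q$\\[2pt]
Robust Bellman equation & Apply Banach's theorem to $\cT_\delta^\pi$, and compare the fixed point with $Q^\pi$ in both directions & The three rows above, with the order reversed\\
\bottomrule
\end{tabular}
\end{table}

Both routes use \eqref{eq:firststep} and \eqref{eq:gibbs}. On a continuous state space, both also need a measurable choice of one-step worst cases. An approximate choice would suffice for the baseline, and the limit in Appendix~\ref{pf:kernel} is what makes ours exact.

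The proof in \citet[Appendix~B.4]{cui} treats the limit policy as a fixed point of the update. This relies on $\lim_kQ^{\pi_k}$ being the $Q$-function of $\lim_k\pi_k$, which is left implicit there. Proposition~\ref{prop:greedy}(b) supplies that identity.

\subsection{History-Dependent Adversaries}

The values do not change if the adversary may choose $q_t\in\cP_{s_t,a_t}(\delta)$ as a measurable function of the history. By Proposition~\ref{prop:eval}, $V^\pi=W^\pi Q^\pi$ and $Q^\pi(s_t,a_t)\le r(s_t,a_t)+\gamma\E_{q_t}[V^\pi]$. Applying these relations $n$ times bounds $V^\pi$ by the expected $n$-step soft return plus $\gamma^nV_{\max}$. Letting $n\to\infty$ shows that no such adversary pushes the return below $V^\pi$, and likewise for $Q^\pi$. Hence Theorem~\ref{thm:main} holds under either convention.

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:greedy}}\label{pf:greedy}

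\begin{proof}
Taking the supremum over $i$ in \eqref{eq:triangle} gives
\begin{equation}\label{eq:sup}
d(\bar Q,Q_j)\le\gamma\,d(\bar Q,f)+\gamma\,d(f,Q_j)\qquad\text{whenever $j$ is greedy for $f$.}
\end{equation}

(a) With $f=Q_i$, inequality \eqref{eq:triangle} reads $d(Q_i,Q_j)\le\gamma\,d(Q_i,Q_j)$, so $d(Q_i,Q_j)\le0$. With the same $f$, inequality \eqref{eq:sup} then gives $d(\bar Q,Q_j)\le\gamma\,d(\bar Q,Q_i)$. These last two values of $d$ are sup norms, because $\bar Q\ge Q_i,Q_j$.

(b) Start from any index and repeatedly pass to a greedy one. By (a), $\bar Q$ is a uniform limit of functions in $\cB$, so $\bar Q\in\cB$. With $f=\bar Q$, inequality \eqref{eq:sup} reads $d(\bar Q,Q_j)\le\gamma\,d(\bar Q,Q_j)$. Hence $\bar Q\le Q_j$, and so $\bar Q=Q_j=T_j\bar Q=\max_iT_i\bar Q$.

For the reversed form, apply the above to the maps $f\mapsto-T_i(-f)$. They fix $-Q_i$, and they are discounted because $d(-f,-g)=d(g,f)$.
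\end{proof}

\subsection{Proof of Proposition~\ref{prop:kernel}}\label{pf:kernel}

We use one standard inequality.

\begin{lemma}[Pinsker; {\citealp[Lemma~2.5]{tsybakov}}]
Probability measures $\nu,\nu'$ on a measurable space satisfy $\KL(\nu\|\nu')\ge\frac12\|\nu-\nu'\|_1^2$, where $\|\nu-\nu'\|_1$ is the $L^1$ distance between their densities with respect to a common dominating measure.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
We tilt the nominal distribution toward small values of $v$ for as long as the budget $\delta$ allows. Fix $(s,a)$, write $\mu=p^0_{s,a}$, and for $t\ge0$ let
\[
\frac{\mathrm{d}\mu_t}{\mathrm{d}\mu}=\frac{e^{-tv}}{z_t},\qquad z_t=\E_\mu[e^{-tv}],\qquad
K(t)=\KL(\mu_t\|\mu)=-t\,\E_{\mu_t}[v]-\log z_t.
\]
Since $v$ is bounded, $K$ is continuous with $K(0)=0$, and $\frac{\mathrm d}{\mathrm dt}\E_{\mu_t}[v]=-\mathrm{Var}_{\mu_t}(v)\le0$. If $\KL(q\|\mu)<\infty$, integrating $\log\frac{\mathrm dq}{\mathrm d\mu}=\log\frac{\mathrm dq}{\mathrm d\mu_t}-tv-\log z_t$ against $q$ gives
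\begin{equation}\label{eq:tilt}
\KL(q\|\mu)-K(t)=\KL(q\|\mu_t)+t\big(\E_{\mu_t}[v]-\E_q[v]\big).
\end{equation}
For $n\ge1$ let $t_n=\max\{t\in[0,n]:K(t)\le\delta\}$. These numbers are positive and nondecreasing, and for each $n$ either $t_n=n$ or $K(t_n)=\delta$.

\emph{The tilts converge.} For $u\ge t$, take $q=\mu_u$ in \eqref{eq:tilt}. The last term is nonnegative, so Pinsker's inequality gives
\[
K(u)-K(t)\ge\tfrac12\|\mu_u-\mu_t\|_1^2.
\]
Thus $K$ is nondecreasing, the bounded sequence $K(t_n)$ converges, and the densities of $\mu_{t_n}$ are Cauchy in $L^1(\mu)$. Let $p_{s,a}$ be the limiting probability measure. Along a subsequence the densities converge $\mu$-almost everywhere. Since $x\log x$ is continuous and bounded below, Fatou's lemma gives $\KL(p_{s,a}\|\mu)\le\delta$.

\emph{The limit is a minimizer.} For $q\in\cP_{s,a}(\delta)$, identity \eqref{eq:tilt} gives
\[
\E_{\mu_{t_n}}[v]-\E_q[v]\le\frac{\delta-K(t_n)}{t_n}\le\frac{\delta}{n}.
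\]
Letting $n\to\infty$ yields $\E_{p_{s,a}}[v]\le\E_q[v]$.

\emph{The limit is a kernel.} Now let $(s,a)$ vary. For fixed $t$ and a measurable set $E\subseteq\cS$, both $K(t)$ and $\mu_t(E)$ are measurable in $(s,a)$, being built from integrals against $p^0$. So is $t_n$, because $\{t_n\ge t\}=\{K(t)\le\delta\}$ for $t\in[0,n]$. As $\mu_t(E)$ is also continuous in $t$, it is jointly measurable in $(s,a,t)$. Therefore $p_{s,a}(E)=\lim_n\mu_{t_n}(E)$ is measurable in $(s,a)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:eval}}\label{pf:eval}

\begin{proof}
Given $g\in\cB$, Proposition~\ref{prop:kernel} with $v=W^\pi g$ provides $p\in\cP(\delta)$ such that
\[
\cT_p^\pi g=\cT_\delta^\pi g=\min_{p'\in\cP(\delta)}\cT_{p'}^\pi g.
\]
Hence $\cT_\delta^\pi g\in\cB$. Moreover $\cT_\delta^\pi f-\cT_\delta^\pi g\le\cT_p^\pi f-\cT_p^\pi g\le\gamma\,d(f,g)$ for every $f\in\cB$, so $\cT_\delta^\pi$ is discounted.

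The display also says that every $g$ has a minimizing index in the family $(\cT_p^\pi)_{p\in\cP(\delta)}$, whose fixed points are the $Q_p^\pi$. The reversed form of Proposition~\ref{prop:greedy}(b) gives $Q^\pi\in\cB$ and a kernel $\bar p$ with $Q_{\bar p}^\pi=Q^\pi=\cT_\delta^\pi Q^\pi$. Finally, $V_p^\pi=W^\pi Q_p^\pi\ge W^\pi Q^\pi$ for every $p\in\cP(\delta)$, with equality at $\bar p$. Thus $V^\pi=W^\pi Q^\pi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\begin{proof}
By Proposition~\ref{prop:eval}, the maps $(\cT_\delta^\pi)_{\pi\in\Pi}$ are discounted and have fixed points $Q^\pi\in\cB$ with values in $[0,V_{\max}]$. By \eqref{eq:gibbs}, $W^\pi f\le W^{\pi_f}f$ for all $\pi$, so $\pi_f$ is greedy for $f$. Proposition~\ref{prop:greedy} therefore gives $Q^\star\in\cB$, so that $\pi^\star\in\Pi$, and
\[
Q^{\pi_k}\le Q^{\pi_{k+1}},\qquad
0\le Q^\star-Q^{\pi_k}\le\gamma^kV_{\max},\qquad
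Q^{\pi^\star}=Q^\star.
\]

\emph{Optimality and uniqueness.} We have $V^{\pi^\star}=W^{\pi^\star}Q^\star=LQ^\star$. For any $\pi\in\Pi$, identity \eqref{eq:gibbs} then gives
\[
V^\pi(s)=W^\pi Q^\pi(s)\le W^\pi Q^\star(s)
=V^{\pi^\star}(s)-\alpha\KL\big(\pi(\cdot\mid s)\,\|\,\pi^\star(\cdot\mid s)\big).
\]
So $\pi^\star$ is optimal, and any other policy is strictly worse at each state where it differs from $\pi^\star$.

\emph{Convergence of the policies.} By the definition of the softmax policy,
\[
\alpha\big(\log\pi_{k+1}-\log\pi^\star\big)=\big(LQ^\star-LQ^{\pi_k}\big)-\big(Q^\star-Q^{\pi_k}\big).
\]
Both brackets lie in $[0,\gamma^kV_{\max}]$, because $L$ is monotone and $L(f+c)=Lf+c$ for constants $c$. Their difference is therefore at most $\gamma^kV_{\max}$ in absolute value. Since $|x-y|\le|\log x-\log y|$ on $(0,1]$, the policies converge to $\pi^\star$ uniformly.
\end{proof}

\end{document}
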